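# A trichotomy for the nets in the approximate Hahn-Banach-Lagrange theorem

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The approximate Hahn-Banach-Lagrange theorem replaces a Lagrange multiplier by a net. We determine, for each individual problem in separable Fréchet spaces, which directed sets can index this net. They are exactly the directed sets that are Tukey above a certain one, and this one is a singleton, $\mathbb N$, or $\mathbb N^{\mathbb N}$. Hence the smallest index set has cardinality $1$, $\aleph_0$, or the dominating number $\mathfrak d$. The same trichotomy holds in these spaces for the approximate Hahn-Banach theorem, the approximate sandwich theorem with dominated functionals, and the asymptotic Farkas lemma. We also study approximate extension from a separable Banach space $F$ to an arbitrary locally convex space. The trichotomy persists if $F$ contains no copy of $\ell_1$. If $F$ contains $\ell_1$, there is a problem whose smallest index set has cardinality exactly $\operatorname{cov}(\mathcal M)$, the covering number of the meagre sets.

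## 1. INTRODUCTION AND PRELIMINARY

Without a qualification condition, a convex problem may have no Lagrange multiplier, and a functional dominated by an extended sublinear function may have no dominated extension. Both objects are recovered in the limit: see Thibault [15] and Jeyakumar, Lee and Dinh [8] for multipliers, and Dinh, Ernst, López and Volle [4] for extensions. The approximate Hahn-Banach-Lagrange theorem of Dinh and Mo [5] covers both situations. Such results are often called sequential, but outside reflexive Banach spaces they are stated with nets over an unspecified directed set. This suggests a question: for a given problem, which directed sets will do?

We answer this question in separable Fréchet spaces. If no single functional and no sequence solves the problem, then the usable directed sets are precisely those Tukey above $\mathbb N^{\mathbb N}$. In particular, a net with fewer than $\mathfrak d$ indices can always be replaced by a sequence.

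The closest earlier work is of two kinds. Ostrovskii [11] showed that the dual of every nonreflexive Banach space contains a convex set whose weak\* closure is not reached by bounded nets. Silber [14] and Ostrovskii [12] studied how many times such limits must be iterated. These results explain why sequences fail, but they do not identify the nets that succeed. Fremlin [7] and Avilés, Plebanek and Rodríguez [1] classified families of compact and of weakly compact sets in the Tukey order. For example, the weakly compact subsets of a nonreflexive space are Tukey above $\mathbb N^{\mathbb N}$ [1, Proposition 2.5]. Compact sets give the easy half of our theorem. They do not give the lower bound, since our nets converge only pointwise, and Theorem 4.1(c) shows that this bound can consistently fail for general convex sets. Our main tool for it is a dichotomy for covers of a convex set, Lemma 2.2.

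All spaces are real, and lcHtvs stands for locally convex Hausdorff topological vector space. Duals carry the weak\* topology unless a norm is mentioned. We write $\operatorname{co}B$ for the convex hull of $B$, $i_B$ for its indicator function, and $f^*$ for the conjugate of $f$. An *extended sublinear* function is a subadditive, positively homogeneous $S:Y\to\mathbb R\cup\{+\infty\}$ with $S(0)=0$. If $S$ is lower semicontinuous (lsc), it is the supremum of the functionals $y^*\in Y^*$ with $y^*\le S$.

A set is *convexly $\sigma$-compact* if it is a countable union of compact convex sets. Continuous affine maps preserve this property. By the Alaoglu-Bourbaki theorem, every closed convex subset of the dual of a metrizable lcHtvs has it.

We use the following case of the minimax theorem [6]. Let $Q$ and $B$ be nonempty convex sets, with $Q$ compact. If $h:Q\times B\to\mathbb R$ is affine in each variable and continuous in the first, then $\min_Q\sup_B h=\sup_B\min_Q h$.

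For directed sets $I,J$, we write $I\succeq J$ (*$I$ is Tukey above $J$*) if there is a map $\theta:I\to J$ such that, for each $j\in J$, eventually $\theta(i)\ge j$. Then $(a_{\theta(i)})_{i\in I}$ is a subnet of $(a_j)_{j\in J}$. Let $\mathbf 1$ be a singleton, let $\mathbb N=\{1,2,\dots\}$, and order $\mathbb N^{\mathbb N}$ coordinatewise.

The cardinal $\mathfrak d$ is the least size of a cofinal subset of $\mathbb N^{\mathbb N}$. The cardinal $\operatorname{cov}(\mathcal M)$ is the least number of nowhere dense sets covering a nonempty Polish space without isolated points; it does not depend on the space. One has
$$\aleph_1\le\operatorname{cov}(\mathcal M)\le\mathfrak d\le2^{\aleph_0},$$
and each inequality is consistently strict [2].

Consider a class of nets that is closed under taking subnets.

- A directed set is *admissible* if it indexes a net of the class.
- The *length* of the class is the least cardinality of an admissible set.
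- The class has *type $T$* if the admissible sets are exactly those $I$ with $I\succeq T$.
- The class *satisfies the trichotomy* if it has type $\mathbf 1$, $\mathbb N$, or $\mathbb N^{\mathbb N}$.

These three types have lengths $1$, $\aleph_0$ and $\mathfrak d$, respectively. Indeed, a map $\theta$ as above has cofinal range, and every cofinal subset of $T$ is Tukey above $T$.

Section 2 proves the trichotomy for convex sets of functionals. Section 3 applies it to the approximate Hahn-Banach-Lagrange theorem and its corollaries, and gives examples. Section 4 treats extension to spaces that need not be metrizable.

## 2. Nets in convex sets of functionals

### Increasing covers of convex sets

A cover $(K_i)_{i\in I}$ of a set, with $I$ directed, is *increasing* if $i\le j$ implies $K_i\subset K_j$. The first lemma is the tree construction familiar from Hurewicz's theorem (see [9]).

**Lemma 2.1** *Let $(K_i)_{i\in I}$ be an increasing cover of a completely metrizable space $M$, and let $\emptyset\ne M_0\subset M$. Assume that every open set meeting $M_0$ contains open sets $O_1,O_2,\dots$, all meeting $M_0$, such that each $K_i$ meets $O_k$ for only finitely many $k$. Then $I\succeq\mathbb N^{\mathbb N}$.*

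*Proof.* Fix a complete metric. We define open sets $V_s$ meeting $M_0$, indexed by finite sequences $s$ in $\mathbb N$. Put $V_\emptyset=M$. Given $V_s$, take sets $O_k\subset V_s$ as in the assumption. Choose $V_{(s,k)}$ meeting $M_0$, with closure in $O_k$ and diameter at most $2^{-|s|}$. For each $\sigma\in\mathbb N^{\mathbb N}$, the sets $V_{\sigma|n}$ have a common point $z_\sigma$.

By induction on $n$, each $K_i$ meets $V_s$ for only finitely many $s\in\mathbb N^n$. Let $\theta(i)(n)$ be the largest last entry of such an $s$, or $1$ if there is none. If $z_\sigma\in K_{i_0}$, then $\theta(i)\ge\sigma$ for all $i\ge i_0$. ∎

**Lemma 2.2** *Let $M$ be a nonempty convex subset of an lcHtvs $Z$, Polish in the relative topology. Let $G_1\supset G_2\supset\cdots$ be open convex subsets of $Z$. Call $B\subset M$ small if $\operatorname{co}B$ misses some $G_k$. Assume that $M$ has an increasing cover $(K_i)_{i\in I}$ by small sets. Then $I\succeq\mathbb N^{\mathbb N}$, or $M$ is the union of an increasing sequence of small sets.*

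A union of two small sets need not be small, so it would not suffice to find a countable cover by small sets.

*Proof.* Assume $I\not\succeq\mathbb N^{\mathbb N}$. Call a family $\mathcal P$ of subsets of $M$ *compatible* if $K_i\cup P_1\cup\dots\cup P_q$ is small for all $i\in I$, $q\ge0$ and $P_1,\dots,P_q\in\mathcal P$. The empty family is compatible. By Zorn's lemma, there is a maximal compatible family $\mathcal P$. We show that
$$\text{every nonempty }P\subset M\text{ has a nonempty relatively open subset in }\mathcal P.\tag{2.1}$$

Suppose that $P$ violates (2.1). We verify the assumption of Lemma 2.1 with $M_0=\operatorname{co}P$. Let $V$ be open in $M$ and contain a convex combination $z=\sum_{l=1}^m\lambda_lp_l$ of points of $P$. Choose an open convex neighbourhood $W$ of $0$ with $(z+W)\cap M\subset V$, and put $U_l=P\cap(p_l+W)$.

No $U_l$ belongs to $\mathcal P$. By maximality, and since $I$ is directed, there is a nonempty set
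$$L=\operatorname{co}(K_{i_0}\cup P_1\cup\dots\cup P_q),\qquad P_1,\dots,P_q\in\mathcal P,$$
such that none of the sets $L\cup U_1,\dots,L\cup U_m$ is small. On the other hand, $L\cup K_i$ is small for every $i$, by compatibility.

Take $k_0$ with $L\cap G_{k_0}=\emptyset$. For $k\ge k_0$, set
$$H_k=\bigcup_{t\ge0}\big((1+t)G_k-tL\big).$$
This set is open. It is convex, because $aB+bB=(a+b)B$ for convex $B$ and $a,b\ge0$. For nonempty $B\subset M$, we have
$$\operatorname{co}(L\cup B)\cap G_k\ne\emptyset\iff\operatorname{co}B\cap H_k\ne\emptyset.\tag{2.2}$$
Indeed, the points of $\operatorname{co}(L\cup B)$ are the points $\lambda u+(1-\lambda)w$ with $u\in\operatorname{co}B$, $w\in L$ and $\lambda\in[0,1]$. Such a point lies in $G_k$ only if $\lambda>0$, and the substitution $1+t=1/\lambda$ gives (2.2).

By (2.2), each $H_k$ contains points $u_l\in\operatorname{co}U_l\subset p_l+W$ for $l=1,\dots,m$. Therefore
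$$\sum_{l=1}^m\lambda_lu_l\in H_k\cap V\cap M_0.$$
Again by (2.2), each $K_i$ misses $H_k$ for all large $k$. So the sets $H_k\cap V$, $k\ge k_0$, are as required in Lemma 2.1. This gives $I\succeq\mathbb N^{\mathbb N}$, a contradiction, and (2.1) follows.

Let $\Omega$ be the union of all open subsets of $M$ that are covered by countably many members of $\mathcal P$. Since $M$ has a countable base, $\Omega$ is also covered in this way. If $\Omega\ne M$, then (2.1) gives an open $V$ with $\emptyset\ne V\setminus\Omega\in\mathcal P$. Then $V\subset\Omega$ by the definition of $\Omega$, which is absurd. Hence $M=\bigcup_nP_n$ with $P_n\in\mathcal P$, and the sets $P_1\cup\dots\cup P_n$ are small. ∎

### The trichotomy for convex sets of functionals

**Theorem 2.1** *Let $Z$ be a separable Fréchet space and $E\subset Z$ a nonempty closed convex set. Let $A\subset Z^*$ be convex, with $\sup_{a\in A}a(z)\ge0$ for all $z\in E$. Consider the nets $(a_i)_{i\in I}\subset A$ such that*
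$$\liminf_{i\in I}a_i(z)\ge0\qquad\forall z\in E.\tag{2.3}$$

*(a) The set $\mathbb N^{\mathbb N}$ is admissible.*

*(b) If $\mathbf 1$ is not admissible, then $I\succeq\mathbb N$ for every admissible $I$.*

*(c) If $A$ is convexly $\sigma$-compact and $\mathbb N$ is not admissible, then $I\succeq\mathbb N^{\mathbb N}$ for every admissible $I$.*

*In particular, if $A$ is convexly $\sigma$-compact, these nets satisfy the trichotomy.*

When $E=Z$, condition (2.3) says that $a_i\to0$.

*Proof.* (a) Since $E$ is Polish, there is a continuous surjection $\pi:\mathbb N^{\mathbb N}\to E$. Let $Q_\sigma$ be the closed convex hull of the compact set $\pi(\{\tau:\tau\le\sigma\})$. It is compact because $Z$ is complete, and $(Q_\sigma)$ is an increasing cover of $E$. By the minimax theorem, there is $a_\sigma\in A$ with $a_\sigma\ge-1/\sigma(1)$ on $Q_\sigma$. The net $(a_\sigma)$ satisfies (2.3).

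For (b) and (c), let $(a_i)_{i\in I}$ satisfy (2.3). Put $M=E\times(0,\infty)$ and
$$K_i=\{(z,r)\in M: a_j(z)+r\ge0\ \text{ for all }j\ge i\}.$$
The space $M$ is convex and Polish. The sets $K_i$ are convex and closed in $M$, and they form an increasing cover of $M$.

(b) Let $(m_n)$ be dense in $M$, and choose $i_n$ with $m_n\in K_{i_n}$. If the indices $i_n$ had an upper bound $i$, then $K_i=M$. This would give $a_i\ge0$ on $E$, so $\mathbf 1$ would be admissible. Thus $\theta(i)=\min\{n:i_n\not\le i\}$ is well defined, and it witnesses $I\succeq\mathbb N$.

(c) The convex hull of finitely many compact convex sets is compact. Hence $A$ is the union of an increasing sequence of nonempty compact convex sets $A_k$. By the Banach-Steinhaus theorem, the sublinear function $p_k(z)=\max_{a\in A_k}a(z)$ is continuous. The sets
$$G_k=\{(z,r)\in Z\times\mathbb R:p_k(z)+r<0\}$$
are therefore open, convex and decreasing. If $a_i\in A_k$, then $K_i\cap G_k=\emptyset$. So every $K_i$ is small in the sense of Lemma 2.2.

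Suppose $I\not\succeq\mathbb N^{\mathbb N}$. By that lemma, $M$ is the increasing union of small sets $B_n$, which we may take nonempty and convex. For each $n$, there is $k$ with $p_k(z)+r\ge0$ on $B_n$. The minimax theorem, applied to $-a(z)-r$ on $A_k\times B_n$, gives $b_n\in A_k$ with $b_n(z)+r\ge0$ on $B_n$. The sequence $(b_n)$ satisfies (2.3), contrary to the assumption.

Finally, let $T$ be the first admissible set among $\mathbf 1,\mathbb N,\mathbb N^{\mathbb N}$. By (b) and (c), every admissible set is Tukey above $T$. The converse follows by taking subnets. ∎

## 3. Trichotomy for the approximate Hahn-Banach-Lagrange theorem

We adopt the setting of [5]. Let $X,Y$ be lcHtvs and $C\subset X$ a nonempty closed convex set. Let $f:X\to\mathbb R\cup\{+\infty\}$ be proper, lsc and convex, and let $S$ be an lsc extended sublinear function on $Y$. Let $g$ map a convex set $\operatorname{dom}g\subset X$ into $Y$ and be *$S$-convex*, that is,
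$$S\big(g(\lambda x_1+(1-\lambda)x_2)-\lambda g(x_1)-(1-\lambda)g(x_2)\big)\le0$$
for $x_1,x_2\in\operatorname{dom}g$ and $0<\lambda<1$. The functions $S\circ g$ and $y^*\circ g$ equal $+\infty$ outside $\operatorname{dom}g$. We assume that
$$\{(x,y,r):x\in\operatorname{dom}g,\ S(g(x)-y)\le r\}\ \text{ is closed in }X\times Y\times\mathbb R,\tag{3.1}$$
$$\beta:=\inf_{x\in C}\,[f(x)+(S\circ g)(x)]\in\mathbb R.\tag{3.2}$$

A *dual net* is a net $(y_i^*,\gamma_i,x_{1i}^*,x_{2i}^*,x_{3i}^*)_{i\in I}$ in $Y^*\times(0,\infty)\times(X^*)^3$ such that $y_i^*\le\gamma_iS$, $\gamma_i\to1$, $x_{1i}^*+x_{2i}^*+x_{3i}^*\to0$, and
$$\limsup_{i\in I}\big[f^*(x_{1i}^*)+(y_i^*\circ g)^*(x_{2i}^*)+i_C^*(x_{3i}^*)\big]\le-\beta.\tag{3.3}$$
A *multiplier net* is a net $(y_i^*)_{i\in I}\subset Y^*$ with $y_i^*\le S$ and
$$f(x)+\liminf_{i\in I}(y_i^*\circ g)(x)\ge\beta\qquad\forall x\in C\cap\operatorname{dom}f\cap\operatorname{dom}g.\tag{3.4}$$

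Under these assumptions, a dual net exists by [5, Theorem 3.1]. The Young-Fenchel inequality shows that $(y_i^*/\gamma_i)$ is then a multiplier net.

**Theorem 3.1** [Trichotomy] *Assume (3.1) and (3.2), and let $X$ be a separable Fréchet space.*

*(a) If $Y$ is metrizable, the dual nets satisfy the trichotomy.*

*(b) If $Y$ is a separable Fréchet space, the multiplier nets satisfy the trichotomy.*

*In either case, the following statements are equivalent for the class concerned:*

*(i) it contains a sequence;*

*(ii) it contains a net whose index set has cardinality less than $\mathfrak d$;*

*(iii) it contains a net whose index set is not Tukey above $\mathbb N^{\mathbb N}$.*

*Proof.* (a) Let $D$ consist of all $(y^*,\gamma,x_1^*,x_2^*,x_3^*,\varepsilon)$ such that
$$\gamma\ge\tfrac12,\qquad y^*\le\gamma S,\qquad f^*(x_1^*)+(y^*\circ g)^*(x_2^*)+i_C^*(x_3^*)+\beta\le\varepsilon.$$
The function $(y^*\circ g)^*(x^*)=\sup_{x\in\operatorname{dom}g}[x^*(x)-y^*(g(x))]$ is jointly convex and lsc in $(y^*,x^*)$. So $D$ is a closed convex subset of the dual of a metrizable space. Let $A\subset(X\times\mathbb R^2)^*$ be its image under
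$$(y^*,\gamma,x_1^*,x_2^*,x_3^*,\varepsilon)\mapsto(x_1^*+x_2^*+x_3^*,\ \gamma-1,\ \varepsilon).$$
Then $A$ is convex and convexly $\sigma$-compact.

A net in $A$ converging to $0$ lifts to a dual net with the same index set. Conversely, take a dual net, let $d_i$ be the bracket in (3.3), and put $\varepsilon_i=\max\{d_i+\beta,0\}$. The resulting tuples eventually lie in $D$, and $\varepsilon_i\to0$. Replacing the remaining tuples by a fixed point of $D$, we get a net in $A$ converging to $0$, with the same index set.

Since dual nets exist, $0$ lies in the closure of $A$. Theorem 2.1 now applies with $E=Z=X\times\mathbb R^2$.

(b) Put $Z=X\times Y\times\mathbb R$, $A=\{(0,y^*,1):y^*\le S\}$, and
$$E=\{(x,y,r):x\in C\cap\operatorname{dom}g,\ f(x)+S(g(x)-y)\le r+\beta\}.$$
The set $E$ is nonempty by (3.2), closed by (3.1), and convex by the $S$-convexity of $g$. The set $A$ is convex and convexly $\sigma$-compact. For $(x,y,r)\in E$,
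$$\sup_{a\in A}a(x,y,r)=S(y)+r\ge f(x)+S(g(x))-\beta\ge0.$$

It remains to check that (2.3) is equivalent to (3.4). Evaluating (2.3) at $(x,g(x),f(x)-\beta)\in E$ gives (3.4). Conversely, for $(x,y,r)\in E$ and $y^*\le S$,
$$y^*(y)+r\ge y^*(g(x))-S(g(x)-y)+r\ge y^*(g(x))+f(x)-\beta,$$
so (3.4) implies (2.3). Thus Theorem 2.1 applies.

In both cases, each of (i), (ii), (iii) holds for the types $\mathbf 1$ and $\mathbb N$ and fails for the type $\mathbb N^{\mathbb N}$. ∎

An *extension problem* $(X,F,S,\phi)$ consists of an lcHtvs $X$, a closed subspace $F$, an lsc extended sublinear function $S$ on $X$, and $\phi\in F^*$ with $\phi\le S$ on $F$. An *extension net* is a net $(z_i^*)\subset X^*$ with $z_i^*\le S$ on $X$ and $z_i^*\to\phi$ pointwise on $F$. The type and length of the problem are those of its extension nets.

**Corollary 3.1** [Approximate Hahn-Banach theorem] *Every extension problem in which $X$ is metrizable and $F$ is separable and complete satisfies the trichotomy.*

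*Proof.* Apply Theorem 2.1 with $E=Z=F$ and
$$A=\{z^*|_F-\phi:z^*\in X^*,\ z^*\le S\}.\tag{3.5}$$
This convex set is convexly $\sigma$-compact, and its supremum at $x\in F$ is $S(x)-\phi(x)\ge0$. ∎

**Corollary 3.2** [Approximate sandwich theorem and Farkas lemma] *Let $X,Y$ be separable Fréchet spaces, and let $f$ be proper, lsc and convex on $X$.*

*(a) Let $S$ be lsc and extended sublinear on $X$, with $-f\le S$ and $\operatorname{dom}f\cap\operatorname{dom}S\ne\emptyset$. Then the nets $(y_i^*)\subset X^*$ with $y_i^*\le S$ and $-f\le\liminf_iy_i^*$ satisfy the trichotomy.*

*(b) Let $C\subset X$ be closed and convex, and let $K\subset Y$ be a closed convex cone with dual cone $K^+$. Let $g$ be such that $\{(x,y):x\in\operatorname{dom}g,\ y\in g(x)+K\}$ is closed and convex. Assume that $C\cap g^{-1}(-K)$ meets $\operatorname{dom}f$ and that $f\ge0$ on it. Then the nets $(y_i^*)\subset K^+$ with $f+\liminf_i(y_i^*\circ g)\ge0$ on $C\cap\operatorname{dom}f$ satisfy the trichotomy.*

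*Proof.* The proof of Theorem 3.1(b) is unchanged if $\beta$ in (3.4) is replaced by any real number not exceeding it. Here we replace it by $0$. For (a), take $Y=C=X$ and $g(x)=x$. For (b), take $S=i_{-K}$. ∎

**Example 3.1** All three types occur. A continuous $S$ gives type $\mathbf 1$, by the classical Hahn-Banach theorem.

Next, take $X=\mathbb R^2$, $F=\mathbb R\times\{0\}$, $\phi=0$ and $S(s,t)=\sup_n(s/n+nt)$. Then $(1/n,n)$ is an extension sequence. If $(0,\tau)\le S$, evaluation at $-(m,1/m)$ gives $\tau\ge2m$ for every $m\in\mathbb N$, which is impossible. So the type is $\mathbb N$.

Type $\mathbb N^{\mathbb N}$ occurs for every nonreflexive separable Banach space $F$, with $X=F\times\mathbb R$. We adapt the convex set of [11, Theorem 2]. Write $F=\mathbb R\times F_0$ and take $e\in F_0^{**}\setminus F_0$. By the Krein-Šmulian theorem, $e$ is discontinuous on the dual unit ball, which is metrizable. Hence there is a sequence $w_k\to0$ in $F_0^*$ with $e(w_k)=1$ and $L:=\sup_k\|w_k\|<\infty$. Define
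$$S(s,x,t)=\sup_{n,k\in\mathbb N}\,[\,s/n+n\,w_k(x)+nkt\,],\qquad(s,x,t)\in\mathbb R\times F_0\times\mathbb R.$$
Since $S(s,x,0)\ge\sup_ns/n\ge0$, we may take $\phi=0$.

Put $R=2\|e\|$. For each $N$, Goldstine's theorem gives $x_N\in F_0$ with $\|x_N\|\le R$ and $w_k(x_N)\ge1$ for $k\le N$. With $\delta_N=(1+LR)/N$, we have $w_k(x_N)/m+k\delta_N\ge1/m$ for all $k,m\in\mathbb N$. Therefore
$$S(-m,-x_N/m,-\delta_N)\le-\inf_n(m/n+n/m)\le-2.$$
Letting $N\to\infty$, we see that every functional $(\alpha,a,\tau)\le S$ satisfies
$$m\alpha+R\|a\|/m\ge2\qquad\forall m\in\mathbb N.$$
Along an extension sequence, $\alpha$ would tend to $0$ and $\|a\|$ would stay bounded. This is impossible, so the type is $\mathbb N^{\mathbb N}$ by Corollary 3.1.

Consequently, the assertion "every extension problem in a separable Banach space has length at most $\aleph_1$" is equivalent to $\mathfrak d=\aleph_1$. It is thus independent of ZFC.

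**Example 3.2** Separability cannot be omitted: every infinite cardinal $\kappa$ is the length of an extension problem in a Banach space. Take $F=\ell_1(\kappa)$, $X=F\times\mathbb R$, and
$$\phi(x)=\sum_\alpha x_\alpha,\qquad S(x,t)=\sup_{B\subset\kappa\text{ finite}}\ \sum_{\alpha\in B}(x_\alpha+t).$$
Let $\chi_B$ be the characteristic function of $B$. The functionals $(\chi_B,|B|)$ form an extension net with $\kappa$ indices. If $(a,\tau)\le S$, evaluation at $(\chi_B,-1)$ gives $\sum_{\alpha\in B}a_\alpha\le\tau$. So $a_\alpha\ge1/2$ for only finitely many $\alpha$. Each $\alpha$ must satisfy this inequality for some term of an extension net, so $\kappa$ indices are needed.

## 4. Arbitrary ambient spaces and the role of $\ell_1$

The approximate Hahn-Banach theorem of [5] holds in every lcHtvs $X$. If $X$ is not metrizable, the set (3.5) need not be convexly $\sigma$-compact, and the geometry of $F$ becomes relevant. We use three known results.

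- (Odell and Rosenthal [10]) If a separable Banach space $F$ contains no copy of $\ell_1$, then every $v\in F^{**}$ is the weak\* limit of a sequence in $F$ with norms at most $\|v\|$.
- (Pełczyński [13]) A separable Banach space containing a copy of $\ell_1$ admits a bounded linear map onto $C[0,1]$. By restriction, it also admits one onto the space of continuous functions on the Cantor set.
- (Bartoszyński and Miller; see [2, Theorem 2.4.1]) There is $\mathcal G\subset\mathbb N^{\mathbb N}$ of cardinality $\operatorname{cov}(\mathcal M)$ such that, for every $h\in\mathbb N^{\mathbb N}$, some $\sigma\in\mathcal G$ agrees with $h$ at only finitely many places.

**Theorem 4.1** *Let $F\ne\{0\}$ be a separable Banach space. Consider the extension problems $(X,F,S,\phi)$, where $X$ is any lcHtvs inducing the norm topology on $F$.*

*(a) Each has length $1$, length $\aleph_0$, or a length $\kappa$ with $\operatorname{cov}(\mathcal M)\le\kappa\le\mathfrak d$.*

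*(b) If $F$ contains no copy of $\ell_1$, each satisfies the trichotomy.*

*(c) If $F$ contains a copy of $\ell_1$, one of them has length exactly $\operatorname{cov}(\mathcal M)$.*

*Proof.* Let $A$ be the set (3.5). Parts (a) and (b) of Theorem 2.1 still apply to it. Thus, in proving (a) and (b) here, we may assume that $\mathbb N$ is not admissible. Bounded subsets of $F^*$ are metrizable, so
$$0\text{ is not in the closure of any bounded subset of }A.\tag{4.1}$$
Let $(a_i)_{i\in I}\subset A$ converge to $0$. The closed, symmetric, convex sets
$$K_i=\{x\in F:|a_j(x)|\le1\ \text{ for all }j\ge i\}$$
form an increasing cover of $F$.

(a) If $|I|<\operatorname{cov}(\mathcal M)$, some $K_i$ has nonempty interior. Then $\{a_j:j\ge i\}$ is bounded, contrary to (4.1). The upper bound $\mathfrak d$ comes from Theorem 2.1(a).

(b) We must show that $I\succeq\mathbb N^{\mathbb N}$. First, for each $\varepsilon>0$, we find $v\in F^{**}$ with
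$$\|v\|\le\varepsilon,\qquad\liminf_iv(a_i)\ge2.\tag{4.2}$$
By (4.1) and separation, there is $y\in F$ with $a(y)\ge1$ for all $a\in A$ of norm at most $2/\varepsilon$. The set
$$W=\{b\in F^*:\|b\|<2/\varepsilon,\ b(y)<1\}$$
is convex and norm open, contains $0$, and misses $A$. Hence some $u\in F^{**}$ satisfies $u<2$ on $W$ and $u\ge2$ on $A$. The restriction of $u$ to $\{b:b(y)=0\}$ has norm at most $\varepsilon$. Let $v$ be a norm-preserving extension of this restriction. Then $u-v$ is a multiple of evaluation at $y$. Since $a_i(y)\to0$, (4.2) follows.

Now let $V\subset F$ be a nonempty open set, containing the open ball with centre $z$ and radius $2\varepsilon$. Take $v$ as in (4.2). Choose $x_k\in F$ with $\|x_k\|\le\varepsilon$ and $x_k\to v$ in the weak\* topology. Let $O_k\subset V$ be the open ball with centre $z+x_k$ and radius $\varepsilon/k$.

If $K_i$ met infinitely many $O_k$, we would have $|a_j(z)+v(a_j)|\le1$ for every $j\ge i$. This contradicts (4.2), because $a_j(z)\to0$. Lemma 2.1, with $M=M_0=F$, gives $I\succeq\mathbb N^{\mathbb N}$.

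(c) We construct a net of measures indexed by the set $J$ of nonempty finite subsets of $\mathcal G$, ordered by inclusion. The use of finite subsets of such a family follows an idea from Canjar's work on selective ultrafilters [3]. We combine it with Riesz products.

*Step 1: avoiding finite sets.* Put $N_0=0$ and $N_m=N_{m-1}+m8^m$. Given sets $\Sigma_m\subset\mathbb N^{N_m}$ with $|\Sigma_m|\le m8^m$, we claim that
$$\text{some }\sigma\in\mathcal G\text{ satisfies }\sigma|N_m\notin\Sigma_m\text{ for all large }m.\tag{4.3}$$
Assign distinct places in $(N_{m-1},N_m]$ to the members of $\Sigma_m$. Choose $h\in\mathbb N^{\mathbb N}$ agreeing with each member at its assigned place. Any $\sigma\in\mathcal G$ that agrees with $h$ only finitely often satisfies (4.3).

*Step 2: the measures.* Let $\Gamma$ be the countable set of triples $t=(n,m,s)$ with $1\le n\le m$, $s\subset\mathbb N^{N_m}$ and $1\le|s|\le n$. Call $m$ the *level* of $t$. For $n\le l\le m$, put $t|l=(n,l,\{\eta|N_l:\eta\in s\})$.

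On the Cantor set $\Delta=\{-1,1\}^\Gamma$, let $\mu$ be the uniform product probability and $r_t$ the coordinate functions. Define
$$\psi_t=r_t\prod_{l=n}^{m-1}(1+r_{t|l}).$$
The product involves only coordinates of level less than $m$. Hence the functions $\psi_t$ of level $m$ are orthogonal in $L_2(\mu)$, and $\|\psi_t\|_2^2=2^{m-n}\le2^m$.

For $B\in J$, $n=|B|$ and $m\ge n$, put $t_m(B)=(n,m,\{\sigma|N_m:\sigma\in B\})$. Let $\rho_B$ be the product probability under which the coordinates $t_m(B)$, $m\ge n$, equal $1$ and the others are uniform. It is singular with respect to $\mu$. It is also the weak\* limit, as $q\to\infty$, of the probabilities with $\mu$-densities
$$\prod_{m=n}^q(1+r_{t_m(B)})=1+\sum_{m=n}^q\psi_{t_m(B)}.\tag{4.4}$$
Set
$$a_B=\frac1{|B|}\,\mu+|B|\,(\rho_B-\mu)\in C(\Delta)^*.$$

*Step 3: the net $(a_B)_{B\in J}$ converges to $0$.* Let $x\in C(\Delta)$ with $\|x\|_\infty\le1$. By Bessel's inequality, the sum of $|\int x\psi_t\,d\mu|^2$ over all $t$ of level $m$ is at most $2^m$. So at most $8^m$ triples of level $m$ satisfy $|\int x\psi_t\,d\mu|>2^{-m}$. Let $\Sigma_m$ be the union of their third entries. Then $|\Sigma_m|\le m8^m$.

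By (4.3), there are $\sigma\in\mathcal G$ and $m_0$ with $\sigma|N_m\notin\Sigma_m$ for $m\ge m_0$. If $\sigma\in B$ and $n=|B|\ge m_0$, then $|\int x\psi_{t_m(B)}\,d\mu|\le2^{-m}$ for all $m\ge n$. By (4.4),
$$|a_B(x)|\le\frac1n+n\,2^{1-n}.$$
Since $\mathcal G$ is infinite, $|B|\to\infty$ along $J$, and so $a_B(x)\to0$.

*Step 4: no sequence in $A_0=\operatorname{co}\{a_B:B\in J\}$ converges to $0$.* Let $a=\sum_B\lambda_Ba_B$ be a convex combination. Then $a(1)=\sum_B\lambda_B/|B|$, and the singular part of $a$ is $\sum_B\lambda_B|B|\rho_B$. The Cauchy-Schwarz inequality gives
$$a(1)\,\|a\|\ge\Big(\sum_B\frac{\lambda_B}{|B|}\Big)\Big(\sum_B\lambda_B|B|\Big)\ge1.$$
Along a sequence converging to $0$, the norms would be bounded and $a(1)$ would tend to $0$. This is impossible.

*Step 5: the extension problem.* Let $Q:F\to C(\Delta)$ be a bounded linear surjection. Give $X=F\times\mathbb R^J$ the product topology, identify $F$ with $F\times\{0\}$, and define
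$$S(x,\xi)=\sup_{B\in J}\,[a_B(Qx)+\xi_B].$$
This function is lsc and extended sublinear. By Step 3, $\phi=0$ satisfies $\phi\le S$ on $F$, and the functionals inside the supremum form an extension net. Its index set has cardinality $\operatorname{cov}(\mathcal M)$.

Every element of $X^*$ is a pair $(b,\lambda)$, where $b\in F^*$ and $\lambda\in\mathbb R^J$ has finite support. Suppose $(b,\lambda)\le S$. Taking $x=0$ gives $\sum_B\lambda_B\xi_B\le\sup_B\xi_B$ for all $\xi$, so $\lambda_B\ge0$ and $\sum_B\lambda_B=1$. Evaluation at the two points $\pm(x,(-a_B(Qx))_B)$ then gives $b(x)=\sum_B\lambda_Ba_B(Qx)$.

Since $Q$ is onto, an extension sequence would yield a sequence in $A_0$ converging to $0$. Step 4 excludes this. By (a), the length is exactly $\operatorname{cov}(\mathcal M)$. ∎

**Corollary 4.1** *For a separable Banach space $F\ne\{0\}$, the following statements are equivalent:*

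*(i) every extension problem $(X,F,S,\phi)$ as in Theorem 4.1 has length $1$, $\aleph_0$ or $\mathfrak d$;*

*(ii) $F$ contains no copy of $\ell_1$, or $\operatorname{cov}(\mathcal M)=\mathfrak d$.*

*Proof.* [(i) ⇒ (ii)] This follows from Theorem 4.1(c), since $\operatorname{cov}(\mathcal M)$ is uncountable.

[(ii) ⇒ (i)] Use Theorem 4.1(b) in the first case and Theorem 4.1(a) in the second. ∎
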